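\documentclass[12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{cite}
\usepackage[margin=1.0in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathcal T}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}

\title{On the sharp rate of the circumcentered--reflection method for three or more subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The circumcentered--reflection method converges linearly to the projection onto the intersection of $m$ affine subspaces. Behling, Bello Cruz and Santos, who proved this, left the sharp rate open. We determine the worst-case rate for every $m\ge3$ and every value $\kappa=1/\sin\alpha\ge\sqrt2$ of the linear regularity constant. It is $\cos\alpha$ for all $m\ge4$, and it is the smaller number $\cos^2(2\alpha/3)/(1+\sin^2(2\alpha/3))$ for $m=3$. The bound $\cos\alpha$ holds for all $\kappa$ and is attained once $m$ is large enough. For each individual family of subspaces we also obtain a rate, given by a numerical radius, which is strictly smaller than the original one.

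\textbf{Keywords:} circumcenter; best approximation problem; sharp rate; linear regularity; numerical radius.
\end{abstract}

\section{Introduction}
We study how fast circumcenters of successive reflections solve the \textit{linear best approximation problem}. The data are subspaces $U_i\subset\RR^n$, indexed by $I\coloneqq\{1,\ldots,m\}$, and a point $x\in\RR^n$. The task is to
\begin{equation}\label{Problem}
\text{compute } P_S(x),\quad\text{where } S\coloneqq\bigcap_{i\in I}U_i
\end{equation}
and $P_S$ is the orthogonal projection onto $S$. We exclude the trivial case $S=\RR^n$. A standard measure of the conditioning of \eqref{Problem} is the \textit{linear regularity constant}~\cite{BB96}, the least $\kappa$ such that $\dist(y,S)\le\kappa\max_{i\in I}\dist(y,U_i)$ for all $y\in\RR^n$. We encode it by the angle $\alpha\in(0,\pi/2]$ with
\begin{equation}\label{alpha}
\sin\alpha=\frac1\kappa=\min_{y\in S^\perp,\ \|y\|=1}\ \max_{i\in I}\dist(y,U_i).
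\end{equation}

The circumcentered--reflection method (CRM) was introduced by Behling, Bello Cruz and Santos, in \cite{BBS18a} for two subspaces and in \cite{BBS18b} for any number. With the reflections $R_{U_i}\coloneqq2P_{U_i}-\Id$, put
\[
T_0\coloneqq\Id,\qquad T_i\coloneqq R_{U_i}\cdots R_{U_1}\quad(i\in I),\qquad \TT\coloneqq\aff\{T_0,\ldots,T_m\}.
\]
One step of CRM moves from $x$ to the unique point $C(x)$ that

\noindent{\bf (a)} lies in $W_x\coloneqq\aff\{T_0x,\ldots,T_mx\}=\{Tx\mid T\in\TT\}$, and

\noindent{\bf (b)} has the same distance to all of $T_0x,\ldots,T_mx$.

\noindent The main theorem of \cite{BBS18b} is the estimate $\|C^k(x)-P_S(x)\|\le r_A^k\|x-P_S(x)\|$, where
\begin{equation}\label{A}
r_A\coloneqq\|A|_{S^\perp}\|<1,\qquad A\coloneqq\frac12\Id+\frac1{4m}\sum_{i\in I}(T_{i-1}+T_i)\in\TT .
\end{equation}
Finding the sharp rate is among the problems proposed at the end of that paper.

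Bauschke, Ouyang and Wang \cite{BOW20,BOW21} extended this theorem to isometries and to more general comparison operators. For larger collections of products of reflections they also matched the rate of the method of alternating projections (MAP). As far as we know, the rates available for CRM itself, for general families with $m\ge3$ and arbitrary starting points, all come from comparing $C(x)$ with $Tx$ for a fixed $T\in\TT$. The best that this argument can give is
\[
\nu\coloneqq\min_{T\in\TT}\|T|_{S^\perp}\|.
\]
More is known in neighboring settings. Bello-Cruz \cite{BC26} found the sharp rate for two subspaces when the starting point lies in $U_2$, and \cite{ABBIS21} gives rates under an error bound for a convex set and an affine subspace. Barros, Behling, Guigues and Santos \cite[Lemma~3.5]{BBGS25} proved the rate $\cos\alpha$ for the parallel method, which takes the circumcenter of $x,R_{U_1}x,\ldots,R_{U_m}x$. Their proof relies on every reflection being applied to $x$ itself, which is not so in CRM.

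Our main theorem identifies the largest rate that CRM can have on $m$ subspaces with a given $\kappa\ge\sqrt2$. It is
\begin{equation}\label{rho}
\cos\alpha=\sqrt{1-\kappa^{-2}}\quad\text{if } m\ge4,\qquad\qquad
\rho\coloneqq\frac{\cos^2(2\alpha/3)}{1+\sin^2(2\alpha/3)}\quad\text{if } m=3 .
\end{equation}
Both values are attained at every step of an explicit CRM sequence. The bound $\cos\alpha$ holds for all $m$ and $\kappa$, so CRM reduces the error by a factor $\varepsilon$ within $\lceil2\kappa^2\log(1/\varepsilon)\rceil$ steps, whatever the number and the order of the subspaces. We show moreover that the norm in the definition of $\nu$ may be replaced by the numerical radius. This gives a rate $\omega$ with $\omega\le\nu<r_A$ for every family. Each of $\cos\alpha$ and $\omega$ can improve the iteration count guaranteed by $\nu$ by an arbitrarily large factor. As a by-product, the rate of the parallel method is lowered to $(\kappa^2-1)/(\kappa^2+1)$, which is sharp for $\kappa\ge\sqrt2$.

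Section 2 deals with the operators in $\TT$ and the rate $\omega$. The rates \eqref{rho} and their sharpness are established in Section 3, and Section 4 collects the questions that remain.

\section{On a family of auxiliary linear operators}

The one property of circumcenters that we need is \cite[Lemma~3.1]{BBS18b}:
\begin{equation}\label{proj}
C(x)=P_{W_x}(s)\quad\text{for all } x\in\RR^n \text{ and } s\in S.
\end{equation}
For $x\in S^\perp$ we write, as long as $C^j(x)\neq0$,
\[
u_j\coloneqq\frac{C^j(x)}{\|C^j(x)\|},\qquad r_j\coloneqq\frac{\|C^{j+1}(x)\|}{\|C^j(x)\|}.
\]

\begin{lemma}\label{Basic}
The CRM operator has the following properties.
\begin{description}
\item[(i)] $C(s+tx)=s+tC(x)$ for $s\in S$, $t\in\RR$, $x\in\RR^n$, and $C(S^\perp)\subset S^\perp$. In particular, $C^k(x)-P_S(x)=C^k(x-P_S(x))$.
\item[(ii)] A point $c\in W_x$ equals $C(x)$ if, and only if, $\ip{c}{T_ix}=\|c\|^2$ for $i=0,\ldots,m$.
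\item[(iii)] If $x\in S^\perp$ and $C^{j+1}(x)\ne0$, then $\ip{u_{j+1}}{Tu_j}=r_j$ for every $T\in\TT$.
\end{description}
\end{lemma}
\begin{proof}
{\bf (i)} Each $T_i$ is orthogonal and fixes $S$ pointwise, so it leaves $S^\perp$ invariant. Hence $W_x\subset S^\perp$ for $x\in S^\perp$. Also $W_{s+tx}=s+tW_x$, and \eqref{proj} gives $C(s+tx)=P_{s+tW_x}(s)=s+tP_{W_x}(0)=s+tC(x)$.

\noindent{\bf (ii)} The equalities say that $c$ is orthogonal to $W_x-c$, that is, $c=P_{W_x}(0)$.

\noindent{\bf (iii)} Taking affine combinations in (ii), we get $\ip{C^{j+1}(x)}{TC^j(x)}=\|C^{j+1}(x)\|^2$. Now normalize.
\end{proof}

The \textit{numerical radius} of an operator $B$ on a finite-dimensional complex inner product space is $w(B)\coloneqq\max_{\|\xi\|=1}|\ip{B\xi}{\xi}|$. It is a norm, and it satisfies $w(B)\le\|B\|\le2w(B)$ as well as Berger's power inequality $w(B^k)\le w(B)^k$ (see \cite{Pearcy66}). For $T\in\TT$, let $w_S(T)$ be the numerical radius of the complexification of $T|_{S^\perp}$, and define
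\[
\omega\coloneqq\min_{T\in\TT}w_S(T).
\]
Numerical ranges are an established tool for linear iterations such as MAP (see, \emph{e.g.}, \cite{BS16}). Although $C$ is nonlinear, Lemma~\ref{Basic}(iii) lets us use them here, through a weighted shift built from the ratios $r_j$.

\begin{lemma}\label{NumRadius}
The number $\omega$ satisfies:
\begin{description}
\item[(i)] $\omega\le\nu<r_A$;
\item[(ii)] $\|C^k(x)\|\le2\omega^k\|x\|$ for all $x\in S^\perp$ and $k\in\NN$.
\end{description}
\end{lemma}
\begin{proof}
{\bf (i)} The first inequality follows from $w(B)\le\|B\|$. By \eqref{A}, $A=a\Id+(1-a)G$, where $a=\frac12+\frac1{4m}$ and $G$ is a convex combination of $T_1,\ldots,T_m$ with positive weights. Let $A'\coloneqq\frac12(\Id+G)\in\TT$. Expanding the squares,
\[
\|Ax\|^2-\|A'x\|^2=\left(a-\tfrac12\right)\left(\|x\|^2-\|Gx\|^2\right)+\left(a-\tfrac12\right)^2\|x-Gx\|^2 .
\]
The first term is nonnegative. If $Gx=x$, strict convexity of the norm forces $T_ix=x$ for all $i$, whence $x\in S$. So $\|A'x\|<\|Ax\|$ on the unit sphere of $S^\perp$, and compactness gives $\nu\le\|A'|_{S^\perp}\|<r_A$.

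\noindent{\bf (ii)} We may assume that $k\ge1$ and $C^k(x)\ne0$. Pick $T\in\TT$ with $w_S(T)=\omega$, and define $B$ on $\CC^{k+1}$ by
\[
B(\xi_0,\ldots,\xi_k)\coloneqq(0,r_0\xi_0,\ldots,r_{k-1}\xi_{k-1}).
\]
For a unit vector $\xi\in\CC^{k+1}$, the function $f(t)\coloneqq\sum_{j=0}^k\xi_je^{\mathrm ijt}u_j$ takes values in the complexification of $S^\perp$, and $\frac1{2\pi}\int_0^{2\pi}\|f(t)\|^2dt=1$. With inner products linear in the first argument, Lemma~\ref{Basic}(iii) yields
\[
\frac1{2\pi}\int_0^{2\pi}e^{\mathrm it}\ip{Tf(t)}{f(t)}\,dt
=\sum_{j=0}^{k-1}\xi_j\overline{\xi_{j+1}}\,\ip{Tu_j}{u_{j+1}}
=\sum_{j=0}^{k-1}r_j\xi_j\overline{\xi_{j+1}}=\ip{B\xi}{\xi}.
\]
The integrand has modulus at most $\omega\|f(t)\|^2$, so $w(B)\le\omega$. Therefore
\[
\frac{\|C^k(x)\|}{\|x\|}=r_0\cdots r_{k-1}=\|B^k\|\le2w(B^k)\le2\omega^k.\qedhere
\]
\end{proof}

The gap between $\omega$ and $\nu$ can be large already for the lines $U_1=\spa\{(1,0)\}$ and $U_2=\spa\{(\cos\theta,\sin\theta)\}$, with $0<\theta<\pi/2$. Here $T_2$ is the rotation by $2\theta$, and $\nu\ge\|C(1,0)\|=\cos\theta$. With $\tau\coloneqq1/(1+\tan\theta)$, the operator
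\[
\tau\left(T_1+\frac{T_2-\cos(2\theta)\Id}{\sin(2\theta)}\right)=\tau\begin{pmatrix}1&-1\\1&-1\end{pmatrix}
\]
belongs to $\TT$. It has the form $2\tau pq^{\top}$ with $p,q$ orthonormal, so its numerical radius is $\tau$. Thus $(1-\omega)/(1-\nu)\ge(1-\tau)/(1-\cos\theta)\to\infty$ as $\theta\to0$.

\section{Worst-case analysis of the circumcentered--reflection method}

A CRM step never computes $P_{U_i}x$ for $i\ge2$. For this reason we apply linear regularity at the new point $C(x)$. The resulting factor is the one known for a projection onto the farthest subspace~\cite{BK20}.

\begin{lemma}\label{OneStep}
For all $x\in S^\perp$, we have $\|C(x)\|\le\cos\alpha\,\|x\|$.
\end{lemma}
\begin{proof}
Let $c\coloneqq C(x)\in S^\perp$. By \eqref{alpha}, there is $i\in I$ with $\dist(c,U_i)\ge\sin\alpha\,\|c\|$, that is, $\|P_{U_i}c\|\le\cos\alpha\,\|c\|$. The point $p\coloneqq\frac12(T_{i-1}x+T_ix)=P_{U_i}T_{i-1}x$ lies in $U_i$ and has norm at most $\|x\|$. By Lemma~\ref{Basic}(ii),
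\[
\|c\|^2=\ip{c}{p}=\ip{P_{U_i}c}{p}\le\cos\alpha\,\|c\|\,\|x\|.\qedhere
\]
\end{proof}

No comparison with a fixed operator in $\TT$ can give this lemma. To see this, choose a finite set $\mathcal G$ of unit vectors in $\RR^d$ with $\max_{g\in\mathcal G}|\ip gy|\ge\|y\|/\sqrt2$ for all $y\in\RR^d$. In $\RR^d\times\RR$, take the hyperplanes with normals $(g,\pm1)/\sqrt2$, $g\in\mathcal G$, and list each of them twice in a row. The largest distance from $(y,t)$ to these hyperplanes is at least $\|y\|/2+|t|/\sqrt2$, so $S=\{0\}$ and $\kappa\le2$. Every $T_i$ is the identity or the reflection in one of the hyperplanes. Hence every $T\in\TT$ is symmetric and satisfies $\tr(DT)=d-1$, where $D\coloneqq\operatorname{diag}(1,\ldots,1,-1)$. It follows that
\[
\omega=\nu\ge\frac{d-1}{d+1},\qquad\text{whereas}\qquad\cos\alpha\le\frac{\sqrt3}2\quad\text{for every } d.
\]

For a single step, Lemma~\ref{OneStep} cannot be improved even when $m=3$. Write $\ell(t)\coloneqq\spa\{(\cos t,\sin t)\}$. For $\alpha\le\pi/4$, the lines $\ell(\alpha),\ell(0),\ell(-\alpha)$ have $\kappa=1/\sin\alpha$, and equality holds for $x\in\ell(\alpha)$. With three subspaces, however, such a step cannot be repeated. We prove this by examining the bisectors of consecutive iterates,
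\[
y_j\coloneqq\frac{u_j+u_{j+1}}{\|u_j+u_{j+1}\|}\in S^\perp,
\]
with the help of the strictly increasing function $h(r)\coloneqq(3r-1)/(1+r)$, $r\ge0$.

\begin{lemma}\label{Bisectors}
Let $x\in S^\perp$ and $i\in I$. Then:
\begin{description}
\item[(i)] If $C^{j+1}(x)\ne0$ and $T_i$ is symmetric, then $\ip{y_j}{T_iy_j}\ge h(r_j)$;
\item[(ii)] If $C^2(x)\ne0$ and $\bar r\coloneqq(r_0+r_1)/2\ge1/3$, then $\ip{y_1}{T_iy_0}\ge h(\bar r)$.
\end{description}
\end{lemma}
\begin{proof}
Put $s_j\coloneqq u_j+u_{j+1}$ and $d_j\coloneqq u_j-u_{j+1}$. Lemma~\ref{Basic}(iii) with $T=\Id$ gives $\|s_j\|^2=2(1+r_j)$ and $\|d_j\|^2=2(1-r_j)$.

\noindent{\bf (i)} By symmetry and Lemma~\ref{Basic}(iii),
\[
\ip{s_j}{T_is_j}-\ip{d_j}{T_id_j}=4\ip{u_{j+1}}{T_iu_j}=4r_j .
\]
Hence $\ip{s_j}{T_is_j}\ge4r_j-\|d_j\|^2=2(3r_j-1)$, and we divide by $\|s_j\|^2$.

\noindent{\bf (ii)} Again by Lemma~\ref{Basic}(iii),
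\[
\ip{s_1}{T_is_0}+\ip{d_1}{T_id_0}=2\ip{u_1}{T_iu_0}+2\ip{u_2}{T_iu_1}=4\bar r .
\]
The arithmetic--geometric mean inequality gives $\|d_0\|\|d_1\|\le2(1-\bar r)$ and $\|s_0\|\|s_1\|\le2(1+\bar r)$. Hence $\ip{s_1}{T_is_0}\ge2(3\bar r-1)\ge0$, and we divide by $\|s_0\|\|s_1\|$.
\end{proof}

We also need a fact about midpoints in a spherical cap.

\begin{lemma}\label{Cap}
Let $\beta\in(0,\pi/3]$ and let $y,z$ be unit vectors with $\ip yz\ge\cos\beta$. There is a unit vector $e\in\spa\{y,z\}$ such that $\ip ey\ge\cos(\beta/4)$ and
\[
\ip{e}{z+z'}\ge\cos(3\beta/4)\,\|z+z'\|>0
\]
for every unit vector $z'$ with $\ip y{z'}\ge\cos\beta$.
\end{lemma}
\begin{proof}
Let $a\coloneqq\sin(3\beta/4)/\sin\beta$ and $b\coloneqq\sin(\beta/4)/\sin\beta$. The addition formulas give
\[
a+b\cos\beta=\cos(\beta/4),\qquad a\cos\beta+b=\cos(3\beta/4),\qquad a^2+b^2+2ab\cos\beta=1 .
\]
Moreover, $a\le1$ and $a/b=1+2\cos(\beta/2)\ge2$, so that $b\le1/2$ and $b\le a\cos\beta$. Put $\delta\coloneqq\ip yz-\cos\beta\ge0$ and $v\coloneqq ay+bz$. Then $\|v\|^2=1+2ab\delta$, whence $1\le\|v\|\le1+ab\delta$. We show that $e\coloneqq v/\|v\|$ works. First,
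\[
\ip vy=\cos(\beta/4)+b\delta\ge\cos(\beta/4)(1+ab\delta)\ge\cos(\beta/4)\|v\|.
\]
Next, $\ip y{z+z'}\ge2\cos\beta+\delta>0$. So $t\coloneqq\|z+z'\|/2$ lies in $(0,1]$, and $\ip z{z+z'}=2t^2$. With $q\coloneqq a(\cos\beta+\delta/2)\ge b$, we obtain
\begin{align*}
\frac{\ip v{z+z'}}{\|z+z'\|}&\ge\frac qt+bt=q+b+(1-t)\left(\frac qt-b\right)\ge q+b\\
&=\cos(3\beta/4)+\frac{a\delta}2\ge\cos(3\beta/4)(1+ab\delta)\ge\cos(3\beta/4)\|v\|.\qedhere
\end{align*}
\end{proof}

For $\alpha\le\pi/4$, set $\gamma\coloneqq4\alpha/3\le\pi/3$. The number $\rho$ in \eqref{rho} then satisfies
\begin{equation}\label{hrho}
\rho=\frac{1+\cos\gamma}{3-\cos\gamma}\in\left[\tfrac35,1\right),\qquad h(\rho)=\cos\gamma .
\end{equation}

\begin{lemma}\label{TwoSteps}
Let $m=3$ and $\alpha\le\pi/4$. For all $x\in S^\perp$,
\[
\|C^2(x)\|\le\max\{\rho\|C(x)\|,\ \rho^2\|x\|\}.
\]
\end{lemma}
\begin{proof}
Suppose not. Then $C^2(x)\neq0$, $r_1>\rho$ and $\bar r\ge\sqrt{r_0r_1}>\rho$. By \eqref{hrho}, we can choose $\beta\in(0,\gamma)$ with $\cos\beta\le\min\{h(r_1),h(\bar r)\}$. Put $y\coloneqq y_1$ and $z_i\coloneqq T_iy_0$. These are unit vectors in $S^\perp$. Since $T_1=R_{U_1}$ is symmetric, Lemma~\ref{Bisectors} gives
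\[
2\|P_{U_1}y\|^2-1=\ip y{T_1y}\ge\cos\beta,\qquad\ip y{z_i}\ge\cos\beta\quad(i=1,2,3).
\]
The first inequality means that $\|P_{U_1}y\|\ge\cos(\beta/2)$, so the angle between $y$ and $P_{U_1}y\ne0$ is at most $\beta/2$.

Let $e\in S^\perp$ be the unit vector given by Lemma~\ref{Cap} for $y$ and $z=z_2$. By the triangle inequality for angles, the angle between $e$ and $P_{U_1}y\in U_1$ is at most $\beta/4+\beta/2=3\beta/4$. Taking $z'=z_1$ and $z'=z_3$, we see that $e$ also makes an angle of at most $3\beta/4$ with each of the nonzero vectors
\[
z_1+z_2=2P_{U_2}z_1\in U_2,\qquad z_2+z_3=2P_{U_3}z_2\in U_3 .
\]
Thus $\dist(e,U_i)\le\sin(3\beta/4)<\sin\alpha$ for $i=1,2,3$, which contradicts \eqref{alpha}.
\end{proof}

We turn to lower bounds. Our extremal sequences alternate between two directions, like the worst-case sequences of steepest descent \cite{Akaike59} and of CRM started in one of two subspaces~\cite{BC26}.

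\begin{lemma}\label{Examples}
Let $\alpha\in(0,\pi/2)$. In each of the following cases there are subspaces $U_1,\ldots,U_m$ of $\RR^n$, with $S=\{0\}$ and $\kappa=1/\sin\alpha$, and unit vectors $u_+,u_-$ such that $C(u_\pm)=ru_\mp$:
\begin{description}
\item[(i)] $m\ge2N$ for an integer $N\ge2$ with $\sin^2\alpha\le1-1/N$, $n=2N$ and $r=\cos\alpha$;
\item[(ii)] $m=n=3$, $\alpha\le\pi/4$ and $r=\rho$.
\end{description}
\end{lemma}
\begin{proof}
{\bf (i)} Fix a unit vector $a_0\in\RR^N$. Let $V$ be the set of the $N$ vertices of a regular simplex inscribed in the unit sphere of $a_0^\perp$, so that
\[
\sum_{b\in V}b=0,\qquad\frac1N\sum_{b\in V}bb^\top=\frac1{N-1}P_{a_0^\perp}.
\]
Choose a list $b_1,\ldots,b_m\in V$ in which every vertex occupies two consecutive positions at least once. For $i\in I$, put
\[
a_i\coloneqq\cos\alpha\,a_0+\sin\alpha\,b_i,\qquad L_i\coloneqq\spa\{a_{i-1}+a_i\}.
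\]
As the $a_i$ are unit vectors, $R_{L_i}a_{i-1}=a_i$. In $\RR^N\times\RR^N$, define
\[
U_1\coloneqq L_1\times L_1^\perp,\qquad U_i\coloneqq L_i\times L_i\quad(i\ge2),\qquad u_\pm\coloneqq\left(\cos\tfrac\alpha2\,a_0,\ \pm\sin\tfrac\alpha2\,a_0\right).
\]
Since $R_{L_1^\perp}=-R_{L_1}$, we have
\begin{equation}\label{orbit}
T_iu_\pm=\left(\cos\tfrac\alpha2\,a_i,\ \mp\sin\tfrac\alpha2\,a_i\right)\qquad(i\in I).
\end{equation}
Hence $\ip{u_\mp}{T_iu_\pm}=\cos\alpha$ for $i\in I$. This also holds for $i=0$, because $\cos^2\frac\alpha2-\sin^2\frac\alpha2=\cos\alpha$. As $0\in\aff\{b_1,\ldots,b_m\}$, the point $\cos\alpha\,u_\mp$ is an affine combination of the points \eqref{orbit}. Lemma~\ref{Basic}(ii) gives $C(u_\pm)=\cos\alpha\,u_\mp$.

It remains to compute $\kappa$. Form $J\subset I$ by selecting, for each $b\in V$, one index $i\ge2$ with $b_{i-1}=b_i=b$. For $i\in J$ we have $L_i=\spa\{a_i\}$, so
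\[
\frac1N\sum_{i\in J}P_{L_i}=\cos^2\alpha\;a_0a_0^\top+\frac{\sin^2\alpha}{N-1}P_{a_0^\perp}.
\]
This operator has norm $\cos^2\alpha$, because $\sin^2\alpha/(N-1)\le1/N\le\cos^2\alpha$. Consequently,
\begin{equation}\label{meanJ}
\frac1N\sum_{i\in J}\dist(y,U_i)^2\ge\sin^2\alpha\,\|y\|^2\qquad(y\in\RR^{2N}).
\end{equation}
Thus $S=\{0\}$ and $1/\kappa\ge\sin\alpha$. Lemma~\ref{OneStep}, applied at $u_+$, gives $\cos\alpha\le\sqrt{1-\kappa^{-2}}$, which is the reverse inequality.

\noindent{\bf (ii)} Let $p\coloneqq\sqrt{(1+\rho)/2}$ and $q\coloneqq\sqrt{(1-\rho)/2}$. In $\RR^2\times\RR$, define
\[
U_1\coloneqq\ell(\gamma/2)\times\{0\},\quad U_2\coloneqq\ell(0)\times\RR,\quad U_3\coloneqq\ell(-\gamma)\times\RR,\quad u_\pm\coloneqq(p,0,\pm q).
\]
Then
\begin{equation}\label{orbit3}
T_1u_\pm=(p\cos\gamma,\ p\sin\gamma,\ \mp q),\qquad T_2u_\pm=T_3u_\pm=(p\cos\gamma,\ -p\sin\gamma,\ \mp q).
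\end{equation}
By \eqref{hrho}, $p^2\cos\gamma+q^2=\rho=p^2-q^2$. It follows that $\ip{u_\mp}{T_iu_\pm}=\rho$ for $i=0,\ldots,3$, and that
\[
\rho u_\mp=q^2u_\pm+\tfrac12p^2\,(T_1u_\pm+T_2u_\pm)\in W_{u_\pm}.
\]
So $C(u_\pm)=\rho u_\mp$ by Lemma~\ref{Basic}(ii).

The lines $\ell(\gamma/2)$ and $\ell(-\gamma)$ meet at the angle $2\alpha$. Hence $\frac12(P_{U_1}+P_{U_3})$ has the eigenvalues $\cos^2\alpha\ge\frac12\ge\sin^2\alpha$, which gives $S=\{0\}$ and $1/\kappa\ge\sin\alpha$. Equality holds because the distances from $(\cos\frac\gamma4,-\sin\frac\gamma4,0)$ to $U_1,U_2,U_3$ are $\sin\alpha$, $\sin\frac\alpha3$ and $\sin\alpha$.
\end{proof}

These lemmas combine into our main result.

\begin{theorem}\label{Main}
Let $U_1,\ldots,U_m$ be subspaces of $\RR^n$ with linear regularity constant $\kappa=1/\sin\alpha$, and let $x\in\RR^n$ and $k\in\NN$. Then:
\begin{description}
\item[(i)] For every $m$, we have $\omega<r_A$ and
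\[
\|C^k(x)-P_S(x)\|\le\min\{\cos^k\alpha,\ 2\omega^k\}\,\|x-P_S(x)\|.
\]
\item[(ii)] If $m=3$ and $\kappa\ge\sqrt2$, then
\[
\|C^k(x)-P_S(x)\|\le\rho^{k-1}\|x-P_S(x)\|,\qquad\rho=\frac{\cos^2(2\alpha/3)}{1+\sin^2(2\alpha/3)}<\cos\alpha .
\]
\item[(iii)] These rates are sharp. Let $r(m,\kappa)$ be the supremum of $\limsup_{k\to\infty}\|C^k(x)-P_S(x)\|^{1/k}$ over all $n$, all families of $m$ subspaces of $\RR^n$ with constant $\kappa$, and all $x$. For $\kappa\ge\sqrt2$ the supremum is attained, and
\[
r(3,\kappa)=\rho,\qquad r(m,\kappa)=\cos\alpha\quad\text{for all } m\ge4 .
\]
For $1<\kappa<\sqrt2$, we still have $r(m,\kappa)=\cos\alpha$ whenever $\lfloor m/2\rfloor\ge\kappa^2/(\kappa^2-1)$.
\end{description}
\end{theorem}
\begin{proof}
By Lemma~\ref{Basic}(i), we may assume that $x\in S^\perp$.

\noindent{\bf (i)} Iterate Lemma~\ref{OneStep} and use Lemma~\ref{NumRadius}.

\noindent{\bf (ii)} The estimate holds for $k=0$ since $\rho<1$, and for $k=1$ by Lemma~\ref{OneStep}. If it holds for $k$ and $k+1$, then Lemma~\ref{TwoSteps} gives
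\[
\|C^{k+2}(x)\|\le\max\{\rho\|C^{k+1}(x)\|,\ \rho^2\|C^k(x)\|\}\le\rho^{k+1}\|x\|.
\]
To compare the two rates, let $\sigma\coloneqq\sin(2\alpha/3)\le\frac12$. Concavity of the sine gives $\sigma\ge\frac23\sin\alpha$, so $\sqrt{1-\rho^2}=2\sigma/(1+\sigma^2)\ge\frac{16}{15}\sin\alpha>\sin\alpha$.

\noindent{\bf (iii)} The upper bounds are (i) and (ii). In Lemma~\ref{Examples} we have $\|C^k(u_+)\|=r^k$ for all $k$, by homogeneity of $C$. Use its case (ii) for $m=3$. Otherwise use its case (i), with $N=2$ if $\kappa\ge\sqrt2$ and with $N=\lfloor m/2\rfloor$ if $\kappa<\sqrt2$.
\end{proof}

The rate $\omega$ is attained as well. In Lemma~\ref{Examples}(i) with $N=2$ and $m=4$, the products $R_{L_2}R_{L_1}$ and $R_{L_4}\cdots R_{L_1}$ are the rotations by $\pm\alpha$. Hence $\|\frac12(T_2+T_4)\|=\cos\alpha$, and Theorem~\ref{Main}(i) forces $\omega=\cos\alpha$.

The coincidences among the points \eqref{orbit} are not the cause of the slow convergence. Carry out the construction with $\RR^N$ embedded in $\RR^m$, which does not change $\kappa$, and move the $b_i$ slightly on the unit sphere of $a_0^\perp$ so that they become affinely independent. Their affine hull is then $a_0^\perp$, which contains $0$, so $C(u_\pm)=\cos\alpha\,u_\mp$ as before. Now $T_0u_\pm,\ldots,T_mu_\pm$ are affinely independent, and by continuity $\kappa$ is as close to $1/\sin\alpha$ as we wish.

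We record two consequences. The first involves
\[
c_F\coloneqq\Big\|\frac1m\sum_{i\in I}P_{U_i}-P_S\Big\|^{1/2}.
\]
This is the cosine of the Friedrichs angle between $U_1\times\cdots\times U_m$ and the diagonal of $(\RR^n)^m$ \cite{BGM12,RZ17}, and hence the rate of the Douglas--Rachford method on that pair~\cite{BCNPW14}.

\begin{corollary}
For all $x\in\RR^n$ and $k\in\NN$, we have $\|C^k(x)-P_S(x)\|\le c_F^k\|x-P_S(x)\|$. Conversely, for each $r\in(0,1)$ there are families with $c_F$ arbitrarily close to $r$ on which the error of some {\rm CRM} sequence is exactly $r^k$.
\end{corollary}
\begin{proof}
The minimum of $\frac1m\sum_{i\in I}\dist(y,U_i)^2$ over the unit vectors $y\in S^\perp$ is $1-c_F^2$. By \eqref{alpha}, $1-c_F^2\le\sin^2\alpha$, so $\cos\alpha\le c_F$ and Theorem~\ref{Main}(i) applies. For the converse, use Lemma~\ref{Examples}(i) with $\cos\alpha=r$, $N\ge r^{-2}$ and $m=NM$, listing each vertex $M\ge2$ times in a row. Each subspace in \eqref{meanJ} then occupies $M-1$ positions of its block. Hence $(1-1/M)\sin^2\alpha\le1-c_F^2\le\sin^2\alpha$, and $c_F\to r$ as $M\to\infty$.
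\end{proof}

The second consequence sharpens \cite[Lemma~3.5]{BBGS25}.

\begin{corollary}\label{Parallel}
Let $C_P(x)$ be the circumcenter of $x,R_{U_1}x,\ldots,R_{U_m}x$. For all $x\in\RR^n$ and $k\in\NN$,
\[
\|C_P^k(x)-P_S(x)\|\le\left(\frac{\kappa^2-1}{\kappa^2+1}\right)^k\|x-P_S(x)\|.
\]
For each $m\ge2$ and $\kappa\ge\sqrt2$, some family and some $x\notin S$ give equality for all $k$.
\end{corollary}
\begin{proof}
The map $C_P$ is the CRM operator of the list $U_1,U_1,U_2,U_2,\ldots,U_m,U_m$, whose products of reflections are $\Id$ and the symmetric operators $R_{U_i}$. Let $x\in S^\perp$ with $C_P(x)\ne0$. Lemma~\ref{Bisectors}(i) and \eqref{alpha} give
\[
h(r_0)\le\min_{i\in I}\ip{y_0}{R_{U_i}y_0}=1-2\max_{i\in I}\dist(y_0,U_i)^2\le\cos2\alpha=h\left(\frac{\kappa^2-1}{\kappa^2+1}\right).
\]
The estimate follows by iteration and Lemma~\ref{Basic}(i). For equality, take $\ell(\alpha)\times\{0\}$ and $\ell(-\alpha)\times\{0\}$ in $\RR^3$, repeated if $m>2$. For $\alpha\le\pi/4$ this family has $\kappa=1/\sin\alpha$. In the proof of Lemma~\ref{Examples}(ii), replace $\gamma$ by $2\alpha$ and $\rho$ by $\rho'\coloneqq(\kappa^2-1)/(\kappa^2+1)$. The two reflections of $u_\pm$ are then the two points in \eqref{orbit3}, and the same computation gives $C_P(u_\pm)=\rho'u_\mp$.
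\end{proof}

All these results hold for affine subspaces with a common point, since a translation reduces that case to the linear one.

\section{Outlook}

Theorem~\ref{Main} gives the worst-case rate of CRM for all $m\ge3$ and $\kappa\ge\sqrt2$. It does not determine $r(m,\kappa)$ when $1<\kappa<\sqrt2$ and $\lfloor m/2\rfloor<\kappa^2/(\kappa^2-1)$. In that range the bound $\cos\alpha<1/\sqrt2$ still holds, but we do not know the exact value. Also open are the worst-case rate in terms of $c_F$ for a fixed $m\ge3$, and a description of the families on which $\omega$ is attained.

The sharp rates bear on the choice of a method. For large $\kappa$, Theorem~\ref{Main} and Corollary~\ref{Parallel} show that in the worst case CRM with $m\ge4$ needs about four times as many iterations as its parallel version. CRM can also be much slower than MAP. In Lemma~\ref{Examples}(i), take $N=2$ and the list $b,b,-b,-b,b,b,\ldots$. Consecutive lines among $L_2,\ldots,L_m$ meet at the angle $\alpha$, so a sweep of MAP multiplies the error by at most $\cos^{m-2}\alpha$, while each CRM step from $u_+$ multiplies it by $\cos\alpha$. These slow sequences start at special points, and it would be of interest to know whether the rates \eqref{rho} can occur on a set of starting points of positive measure.

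\end{document}
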